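\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\begin{document}

\title{Iterative Decoding of Random High-Rate Quasi-Cyclic LDPC Codes Is Asymptotically Optimal on the Erasure Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the asymptotic performance of random high-rate quasi-cyclic (QC) low-density parity-check (LDPC) codes on the binary erasure channel. The base graph, regular or irregular, has a fixed number $J$ of check nodes, $L$ variable nodes, no parallel edges, and a limiting column profile in which every check node has degree proportional to $L$. The erasure probability is $\alpha/L$. The lifting degree tends to infinity first, and $L$ afterwards. We prove that, for all but countably many $\alpha$, iterative decoding and maximum-likelihood decoding leave the same limiting fraction of the erased bits, and we give a formula for this fraction. No spatial coupling, termination, shortening or choice of shifts is involved. The result holds for every cyclic lift whose cycles, up to a sufficiently large length, are all inevitable. Density evolution therefore does not give the threshold of these codes. For the fully-connected base graph with $J=3$, cyclic lifts tolerate $91.8\%$ of the erasure probability allowed by capacity, while unstructured lifts tolerate $81.8\%$. As $J$ grows, the first figure tends to $100\%$ and the second to zero. The results concern bit erasures, and the lifting degrees needed by the proof are far beyond practical values.
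\end{abstract}

\section{Introduction}

Most low-density parity-check (LDPC) codes in use are quasi-cyclic (QC). Their Tanner graphs are cyclic lifts of a small base graph, or protograph~\cite{thorpe,foss}. The base graph is usually selected by its density evolution threshold~\cite{luby,RU}. That calculation is justified for unstructured random lifts, whose neighborhoods of any fixed depth are trees with high probability.

In \cite{DB}, Dehghan and Banihashemi showed that cyclic lifts behave differently. Fix the base graph and let the lifting degree $N$ grow. An unstructured lift has $\mathcal O(1)$ cycles of each length on average. A cyclic lift has $\Theta(N)$ cycles of every length at which {\em inevitable} cycles exist. The cycles were counted because of their effect on iterative decoding, so the result leaves a basic question: what is the iterative decoding threshold of a random cyclic lift? Known consequences of the cyclic structure are unfavorable. For instance, with a fully-connected base graph having $J$ check nodes, the minimum distance is at most $(J+1)!$~\cite{MD}, and this value is typical for large $N$~\cite{Kasai1}.

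In this work, we answer the question for high-rate base graphs on the binary erasure channel (BEC), and the answer is favorable. Consider base graphs with $J$ check nodes and $L$ variable nodes, and erasure probability $\alpha/L$, so that capacity corresponds to $\alpha=J$. We let $N\to\infty$ and then $L\to\infty$, with $J$ fixed and with a limiting column profile. We prove that iterative decoding then recovers the same fraction of the erased bits as maximum-likelihood (ML) decoding, for all but countably many $\alpha$. For the fully-connected base graph with $J\ge3$, the threshold is
\begin{equation}\label{star}
\alpha_J^*=\min_{0<y\le1}\frac{J\,g(y)}{y^J},\qquad g(y)=y+(1-y)\ln(1-y),
\end{equation}
whereas unstructured lifts of the same base graph stop at the smaller value
\begin{equation}\label{de}
\alpha_J^{\rm DE}=\min_{0<y<1}\frac{-\ln(1-y)}{y^{J-1}}.
\end{equation}

An increase of the iterative threshold to the ML threshold is known as threshold saturation. It was proved for spatially coupled codes by Kudekar, Richardson and Urbanke~\cite{KRU}, and later by potential functions~\cite{Yedla}. Walzer~\cite{Walzer} obtained the values (\ref{star}) for spatially coupled random hypergraphs. Kasai~\cite{Kasai2} showed that shortening a bounded region suffices in multidimensional coupled ensembles. In these works, the designer supplies both a geometry and a place where decoding starts. QC codes can also be unwrapped into convolutional codes~\cite{Tanner}, which changes the code. Our result concerns the block code itself, with independent uniform shifts.

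The inevitable cycles supply the geometry. They make a cyclic lift look locally like a lattice of high dimension instead of a tree. The channel supplies the starting places, namely the very rare large regions without erasures. We show that decoding spreads from such regions. This is the nucleation mechanism of bootstrap percolation, found by Schonmann~\cite{Sch} and developed for general rules in~\cite{BBMS}. A related effect occurs in the random-field Ising model~\cite{SDS}. These results do not apply directly, because in our problem the local rule holds only on average, and the regions where it fails are much more frequent than the starting places. Permanent obstacles of this kind were studied by Gravner and Holroyd~\cite{GH} for the two-neighbor rule. We also use the multi-scale treatment of sparse errors from~\cite{Gacs,DRS}, the selection of a witness of intermediate size from~\cite{AL}, and the comparison of two copies of a tree recursion from~\cite{AB}.

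The rest of the paper is organized as follows. Section~\ref{s2} contains the definitions, and Section~\ref{s3} the main result. In Section~\ref{s4}, we construct a decoding schedule for every direction of the lattice. In Section~\ref{s5}, we show that these schedules fail extremely rarely. Section~\ref{s6} treats the growth of the decoded region and completes the proof. Sections~\ref{s7} and~\ref{s8} give numerical values and conclusions.

\section{Definitions and Notations}\label{s2}

A {\em base graph} $G$ is a bipartite graph without parallel edges. Its check nodes, or {\em rows}, are $i=1,\ldots,J$. Its variable nodes, or {\em columns}, are $j=1,\ldots,L$. Column $j$ has a nonempty set $I_j$ of neighbors. The edge set is $E$, and $d=|E|\le JL$.

A {\em high-rate family} is a sequence of base graphs with $J$ fixed and $L\to\infty$, such that the fraction of columns with $I_j=I$ tends to a limit $\pi_I$, and every row belongs to some $I$ with $\pi_I>0$. For $y\in[0,1]^J$, let
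$$f(y)=\sum_I\pi_I\prod_{i\in I}y_i,\qquad f_L(y)=\frac1L\sum_j\prod_{i\in I_j}y_i .$$

Given shifts $p_{ij}\in\mathbb Z_N$, the {\em cyclic lift} has variable nodes $(j,z)$ and check nodes $(i,z)$, $z\in\mathbb Z_N$. The node $(j,z)$ is adjacent to $(i,z+p_{ij})$ for $i\in I_j$. The lift is {\em random} if the shifts are independent and uniform. A cycle of the lift is {\em inevitable} if its projection to $G$ traverses each edge equally often in the two directions.

Each bit is erased independently with probability $\alpha/L$. In one iteration, the decoder recovers every bit that is the only unknown neighbor of some check node. On the BEC this is equivalent to belief propagation. A {\em stopping set} is a set of variable nodes such that no check node has exactly one neighbor in it. The bits that are never recovered form the largest stopping set of erased nodes. For a given lift, $P^t(\alpha)$ is the expected number of unknown bits after $t$ iterations, divided by the expected number $\alpha N$ of erased bits. We define $P^{\rm ML}(\alpha)$ in the same way from the bits that the parity-check equations leave undetermined. Clearly $P^{\rm ML}\le P^t$.

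Let $\hat G$ be the infinite graph with nodes $(j,z)$ and $(i,z)$, $z\in\mathbb Z^E$, in which $(j,z)$ is adjacent to $(i,z+\mathbf e_{ij})$ for $i\in I_j$. Here $\mathbf e_{ij}$ is a unit vector. We call $z$ the {\em location} of the node.

\begin{lem}\label{cover}
If every cycle of length at most $\ell$ in a cyclic lift is inevitable, then every ball of radius less than $\ell/2$ in the lift is isomorphic to the corresponding ball in $\hat G$. For fixed $G$ and $\ell$, a random cyclic lift has this property with probability $1-\mathcal O(1/N)$.
\end{lem}
\begin{proof}
For each $z_0\in\mathbb Z_N$, the map $z\mapsto z_0+\sum z_{ij}p_{ij}$ sends $\hat G$ to the lift and is bijective on the neighbors of each node. Take a shortest path in $\hat G$ between two distinct nodes with the same image. Its image is a cycle, and this cycle is not inevitable because the two locations differ. So the path is longer than $\ell$, which proves the first claim. As in~\cite{DB}, a closed walk in $G$ of length at most $\ell$ with nonzero net traversal has total shift zero with probability at most $\ell/N$. The number of such walks does not depend on $N$.
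\end{proof}

\section{Random Cyclic Lifts of a High-Rate Base Graph}\label{s3}

\subsection{Main Result}

With $g$ as in (\ref{star}) and $g(1)=1$, define
\begin{equation}\label{V}
V(\alpha)=\max_{y\in[0,1]^J}\Big\{\alpha f(y)-\sum_{i=1}^Jg(y_i)\Big\}.
\end{equation}
Up to sign, the expression in braces is the usual potential function of density evolution. The function $V$ is convex, so it is differentiable outside a countable set. We write $V'_+$ for its right derivative.

\begin{theo}\label{main}
Consider a high-rate family, a point $\alpha>0$ at which $V$ is differentiable, and $\varepsilon>0$. For every sufficiently large $L$, there are integers $t$ and $\ell$ such that every cyclic lift whose cycles of length at most $\ell$ are all inevitable satisfies
\begin{equation}\label{mainineq}
V'(\alpha)-\varepsilon\le P^{\rm ML}(\alpha)\le P^t(\alpha)\le V'(\alpha)+\varepsilon .
\end{equation}
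In particular, for each such $L$, a random cyclic $N$-lift satisfies (\ref{mainineq}) with probability $1-\mathcal O(1/N)$.
\end{theo}

Theorem~\ref{main} will be deduced from the following statement about $\hat G$.

\begin{theo}\label{lattice}
Consider a high-rate family, $\alpha>0$ and $0<\eta<1$. Erase each variable node of $\hat G$ with probability $\alpha/L$, and independently {\em reveal} each one with probability $\eta$. Let $S$ be the largest stopping set of nodes that are erased and not revealed. Then
$$\limsup_{L\to\infty}\frac1L\sum_j\Pr\big((j,0)\in S\mid(j,0)\text{ is erased}\big)\le V'_+(\alpha).$$
\end{theo}

\subsection{An Application}

\begin{cor}\label{full}
Consider the fully-connected $J\times L$ base graphs with fixed $J\ge3$. Take the limits $N\to\infty$, $t\to\infty$ and $L\to\infty$, in this order. For random cyclic lifts, the average of $P^t(\alpha)$ tends to zero if $\alpha<\alpha_J^*$. If $\alpha>\alpha_J^*$, even the average of $P^{\rm ML}(\alpha)$ stays bounded away from zero. For unstructured random lifts, the average of $P^t(\alpha)$ stays bounded away from zero if $\alpha>\alpha_J^{\rm DE}$. Moreover, $\alpha_J^{\rm DE}<\alpha_J^*$, and as $J\to\infty$ we have $\alpha_J^*/J\to1$ and $\alpha_J^{\rm DE}/J\to0$.
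\end{cor}
\begin{proof}
Here $f(y)=\prod y_i\le\frac1J\sum y_i^J$, so the maximum in (\ref{V}) is attained on the diagonal. Thus $V=0$ on $[0,\alpha_J^*]$, and $V'_+>0$ beyond $\alpha_J^*$. The claims on cyclic lifts follow from Theorem~\ref{main} and the monotonicity of $P^{\rm ML}$ in $\alpha$.

Density evolution for unstructured lifts is the recursion $y\mapsto1-(1-\alpha y^{J-1}/L)^{L-1}$~\cite{RU}. For $\alpha>\alpha_J^{\rm DE}$ and large $L$, it has a fixed point bounded away from zero.

Since $g'(y)=-\ln(1-y)$, integration gives $Jg(y)>\alpha_J^{\rm DE}y^J$ for $y>0$, so $\alpha_J^{\rm DE}<\alpha_J^*$. The choice $y=1-1/J$ gives $\alpha_J^{\rm DE}\le e\ln J$. Finally, fix $y_0<1$. The ratio $g(y)/y^J$ is at least $g(y_0)$ for $y\ge y_0$, and at least $y_0^{2-J}/2$ for $y\le y_0$. Since $g(1)=1$, we get $\alpha_J^*/J\to1$.
\end{proof}

\begin{rem}
The order of the limits matters. If $t$ is fixed and $L\to\infty$, cyclic lifts follow density evolution, by Lemma~\ref{sparse}(c) below. The gain occurs only after the decoder has gone far beyond the inevitable cycles. Also, Theorem~\ref{main} does not say that the block erasure probability is small. For fixed $L$, the bounded minimum distance excludes this.
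\end{rem}

To prove Theorem~\ref{lattice}, we walk inside $S$. At each check node we may choose to look for a second neighbor in $S$, and one always exists. We show that, from a typical starting point that contradicts the theorem, such a walk can be steered into a region where all nodes are revealed. This is impossible.

From now on, the family, $\alpha$, $\eta$ and an accuracy $\varepsilon>0$ are fixed, and $L$ is large. Constants, including those in $\mathcal O(\cdot)$, do not depend on $L$ unless we say so.

\section{Decoding Schedules}\label{s4}

\subsection{Construction of the Patterns}

Let $\Delta$ be the reciprocal of a large integer, and let $\zeta>0$ be small. Put
$$q(x)=\frac\Delta\alpha\big(-\ln(1-x)-2\zeta\big).$$
Let $y^*$ be a minimizer, over $y\in\{0,\Delta,\ldots,1\}^J$, of
\begin{equation}\label{disc}
\sum_i\ \sum_{x\in\{0,\Delta,\ldots,y_i-\Delta\}}q(x)\;-\;f_L(y).
\end{equation}
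As $\Delta,\zeta\to0$ and $L\to\infty$, the product of (\ref{disc}) with $-\alpha$ converges uniformly to the function in (\ref{V}). Every maximizer $y$ in (\ref{V}) has $f(y)\le V'_+(\alpha)$. We can therefore fix $\Delta$ and $\zeta$ so that, for large $L$,
\begin{equation}\label{target}
f_L(y^*)\le V'_+(\alpha)+\varepsilon .
\end{equation}

A {\em state} in row $i$ is a pair $a=(i,x_a)$ with $x_a\in\{y_i^*,y_i^*+\Delta,\ldots,1-\Delta\}$. It represents a stage of decoding at which the message of a check node is erased with probability $x_a$. An extra symbol $\star$ represents a message that is always erased. There are at most $J/\Delta$ states, and only finitely many state sets occur as $L$ varies.

A {\em pattern} $\Pi$ specifies, for each column $j$, each state $a$ in a row $i\in I_j$, and each $i'\in I_j\setminus\{i\}$, a {\em successor} $\Pi_j(a,i')$. The successor is a state in row $i'$ or $\star$. We call $(I_j,\Pi_j)$ the {\em table} of column $j$. The number of possible tables is bounded, so there are $e^{\mathcal O(L)}$ patterns. To {\em freeze} a column is to replace all its successors by $\star$.

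For a vector $y$ indexed by the states, with the convention $y_\star=1$, let
$$\Lambda_a(y)=\frac\alpha L\sum_{j:\,i\in I_j}\ \prod_{i'\in I_j\setminus\{i\}}y_{\Pi_j(a,i')},\qquad a\text{ in row }i .$$
A {\em step} of $\Pi$ goes from the check node $(i,z)$ in state $a$ to the check node $(i',z-\mathbf e_{ij}+\mathbf e_{i'j})$ in state $\Pi_j(a,i')\ne\star$. Steps never change the coordinates of a frozen column. A {\em height} is a function $h(z,a)=\langle\theta,z\rangle+\tau_a$. We call $\Pi$ {\em admissible} if
\begin{itemize}
\item[(P1)] $\Lambda_a(x)\le-\ln(1-x_a)-\zeta$ for all $a$, where $x=(x_a)$;
\item[(P2)] some height increases strictly in every step of $\Pi$.
\end{itemize}
In (P2), columns with the same table can be given the same coefficients. Only finitely many systems of strict inequalities then arise. Hence there is an integer constant $C_0$ such that every admissible pattern has a height with all $|\theta_{ij}|,|\tau_a|\le C_0$ that increases by at least one in every step. We call it the {\em bounded height} of the pattern.

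A complete simplicial {\em fan} is a decomposition of $\mathbb R^E$ into finitely many simplicial cones that meet along faces. We identify each cone with the set of generators of its rays, and we call the full-dimensional cones {\em chambers}.

\begin{lem}\label{fan}
For large $L$, there are a complete simplicial fan, a height $h_u(z,a)=\langle u,z\rangle+\tau_a(u)$ for each generator $u$, and a pattern $\Pi_K$ for each chamber $K$, with the following properties. In every step of $\Pi_K$, no $h_u$ with $u\in K$ decreases, and $\sum_{u\in K}h_u$ increases by at least one. The pattern $\Pi_K$ is admissible, and remains so if any one column is frozen.
\end{lem}
\begin{proof}
Independently for each row $i$, select each of its states with probability $\Delta$, and select nothing with the remaining probability $y_i^*$. For $\theta\in\mathbb R^E$ and $\tau\le0$, put $t^j_a=\theta_{ij}+\tau_a$ when $a$ is in row $i\in I_j$. Let $\varphi_j$ be the expectation of the largest $t^j_a$ among the selected states in the rows of $I_j$, with value zero if there is none. Define
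$$\Psi(\tau,\theta)=\frac1L\sum_j\varphi_j-\sum_aq(x_a)\tau_a .$$
This function is convex, piecewise linear and positively homogeneous in $(\tau,\theta)$.

For $s>0$, let $y_i(s)$ be $y_i^*$ plus $\Delta$ times the number of states $a$ in row $i$ with $\tau_a\le-s$. Then
$$\Psi(\tau,0)=\int_0^\infty\Big[\sum_{a:\,\tau_a\le-s}q(x_a)-f_L(y(s))+f_L(y^*)\Big]ds .$$
The integrand is nonnegative, because $q$ is increasing and $y^*$ minimizes (\ref{disc}). Hence $\Psi(\tau,\theta)\ge-\|\theta\|_\infty$. The minimum $\psi(\theta)$ of $\Psi$ over $\tau\le0$ is therefore attained, and $\psi$ is convex, piecewise linear and positively homogeneous.

Take a complete simplicial fan on whose cones $\psi$ is linear. Choose a minimizer $\tau(u)$ at each generator, and extend linearly on each cone. By convexity of $\Psi$, the vector $\tau(\theta)$ is a minimizer for every $\theta$. Refine the fan to a simplicial one in which every difference $t^j_a-t^j_{a'}$, evaluated at $\tau=\tau(\theta)$, has constant sign in the interior of each chamber.

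Fix a chamber $K$. Take an interior point $\theta$ such that, for each $i\ne i'$, the numbers $\theta_{ij}-\theta_{i'j}$ are distinct for distinct $j$. Call column $j$ {\em tied} if $t^j_a=t^j_{a'}$ for two states in different rows. Each pair of states ties at most one column, so at most $(J/\Delta)^2$ columns are tied. We freeze them.

For any other column $j$, let $\Pi_j(a,i')$ be the state $a'$ of row $i'$ with the smallest $x_{a'}$ among those with $t^j_{a'}>t^j_a$, or $\star$ if there is none. If there are $n_{i'}$ such states, then $x_{\Pi_j(a,i')}\le1-n_{i'}\Delta$. On the other hand,
$$\frac{\partial\varphi_j}{\partial\tau_a}=\Delta\prod_{i'\in I_j\setminus\{i\}}(1-n_{i'}\Delta).$$
The left derivatives for the tied columns are nonnegative. Since a decrease of $\tau_a$ cannot decrease $\Psi$, the sum of all left derivatives of the $\varphi_j$ is at most $Lq(x_a)$. Therefore, even with one more frozen column,
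$$\Lambda_a(x)\le\frac\alpha\Delta q(x_a)+\frac{\alpha((J/\Delta)^2+1)}L\le-\ln(1-x_a)-\zeta .$$

In a step, the height $\langle\theta,z\rangle+\tau_a(\theta)$ changes by $t^j_{a'}-t^j_a$. This is a linear function of $\theta$ on $K$ that is positive in the interior. So (P2) holds, the change is nonnegative at every generator, and it is positive at the sum of the generators. Finally, we multiply all generators by a large common factor.
\end{proof}

\subsection{Stabilization of the Patterns}

We now add artificial erasures so that all patterns have the same stable operating point $x$. For a vector $\beta$ of probabilities, let
$$\Phi_\beta(y)_a=1-(1-\beta_a)e^{-\Lambda_a(y)},$$
and let $D\Phi_\beta$ be its Jacobian matrix.

\begin{lem}\label{block}
There are constants $k$, $W$ and $0<\lambda<1$ such that every admissible pattern has vectors $\beta^{(n)}$, $y^{(n)}$ and $w^{(n)}$ with $y^{(0)}=y^{(k)}=x$, $w^{(0)}=w^{(k)}=\mathbf1$, $1/W\le w^{(n)}\le W$, and, for $0\le n<k$,
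$$y^{(n)}=\Phi_{\beta^{(n)}}(y^{(n+1)}),\qquad D\Phi_{\beta^{(n)}}(y^{(n+1)})\,w^{(n+1)}\le\lambda w^{(n)} .$$
\end{lem}
\begin{proof}
The map $\Lambda$ depends on the pattern only through the frequencies of its tables. The frequency vectors satisfying (P1) form a compact set. Fix one of them.

For a scalar $\beta\in[0,1-e^{-\zeta}]$, (P1) gives $\Phi_\beta(x)\le x$. So the iterates of $x$ decrease to a fixed point $\bar y(\beta)$, which is nondecreasing in $\beta$. Choose $\beta$ at which $\bar y$ is differentiable. Then
$$\bar y'=D\Phi_\beta(\bar y)\,\bar y'+e^{-\Lambda(\bar y)} .$$
Thus $\bar y'>0$, and $D\Phi_\beta(\bar y)$ is a strict contraction in the maximum norm weighted by $\bar y'$. The Jacobians along the orbit of $x$ converge to this matrix. Hence, for some $k$, the Jacobian of $\Phi_\beta^k$ at $x$ has all row sums below $1/2$. This remains true for nearby frequency vectors.

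In the last of the $k$ applications, increase the entries of $\beta$ until the result is exactly $x$. This can only decrease the Jacobian. By compactness, finitely many values of $k$ suffice, and by concatenation we may replace them with a common multiple.

Write $A_n$ for the Jacobian at level $n$. Put $w^{(k)}=\mathbf1$ and $w^{(n)}=A_nw^{(n+1)}+\xi\mathbf1$ for $1\le n<k$. The entries of $A_n$ are bounded, so a small constant $\xi>0$ gives $A_0w^{(1)}\le\frac34\mathbf1$. The lemma follows.
\end{proof}

Let $M=L^2$, and let $m$ be the smallest multiple of $k$ that is at least $2M$. A {\em schedule} is a pair $(\Pi,\Pi')$ of admissible patterns. It uses $\Pi$ at the levels $0\le n<m$, and $\Pi'$ at the levels $n\ge m$. At level $n$, it uses the vectors of Lemma~\ref{block} with index $n\bmod k$. The two relations of that lemma then hold at every level, including the level at which the pattern changes.

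\section{Failure Probability of a Schedule}\label{s5}

In this section the revealed nodes play no role. Each check node $c$ carries an independent uniform variable $U_c\in[0,1]$.

\subsection{Computation Trees}

Let $v$ be an erased variable node. Probabilities concerning $v$ are conditional on its erasure. Start with the tree formed by $v$ and its check nodes. To {\em open} a check node of the tree is to attach a copy of each of its erased neighbors other than its parent, together with copies of the other check nodes of that neighbor. Depth is measured in check-to-check steps. A tree is {\em embedded} if no check node of $\hat G$ appears in it twice. In that case no variable node appears twice either.

The {\em Poisson tree} is defined in the same way, with one change. Opening a check node in row $i$ attaches, independently for each column $j$ with $i\in I_j$, a Poisson number of variable nodes with mean $\alpha/L$. All its check nodes carry independent uniform variables.

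A {\em cluster} is a set of erased variable nodes that contains $v$ and is connected through common check nodes. The next lemma is proved in Appendix~I.

\begin{lem}\label{sparse}
(a) Fix an embedded tree with $p\le L^3$ variable nodes, and its set of opened check nodes. The probability of obtaining it in $\hat G$ is at most $e^{\mathcal O(p\log L/L)}$ times the probability of obtaining it in the Poisson tree.

(b) For all constants $\rho,\sigma,\kappa>0$ there is a constant $C$ such that, for large $L$ and $1\le n\le JM$, the following holds with probability at least $1-\kappa e^{-n}$. Every cluster of size at most $n$ has at most $Cn$ erased variable nodes within $\rho+1$ steps along erased nodes. For every cluster of size at most $Cn$, fewer than $\sigma n$ erased variable nodes outside it are adjacent to two of its check nodes.

(c) The tree obtained by opening all check nodes up to a fixed depth is embedded with probability $1-o(1)$. Its total variation distance from the corresponding Poisson tree is $o(1)$.
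\end{lem}

\subsection{Queries and Their Ages}

Fix a schedule. A {\em query} is a tuple $\omega=(c,v,a,n)$, where $v$ is erased, $c$ is adjacent to $v$, $a$ is a state in the row of $c$, and $n$ is a level. Each erased neighbor $v'\ne v$ of $c$ is a {\em branch} of $\omega$. The {\em children} on this branch are the tuples $(c',v',a',n+1)$, where $c'\ne c$ is adjacent to $v'$ and $a'$ is the successor given by the pattern at level $n$. A child with $a'=\star$ is not a query, and every $0/1$ function of queries is given the value one there.

For such a function $b$, let $\mathsf Rb(\omega)=1$ if $U_c\le\beta^{(n)}_a$, or if $b=1$ on all the children on some branch. Otherwise let $\mathsf Rb(\omega)=0$. Let $b_0(\omega)$ be the indicator of $U_c\le y_a^{(n)}$. For constants $r<\rho$ chosen below, put
$$b=\mathsf R^rb_0 .$$
The {\em $\rho$-tree} of $\omega$ is obtained by opening $c$ and its descendants of depth less than $\rho$. We call $\omega$ {\em cyclic} if its $\rho$-tree is not embedded. Define sets of queries by
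$$B_0=\{b=1\},\qquad B_{s+1}=B_s\cup\{\mathsf R1_{B_s}=1\}\cup\{\text{cyclic queries}\}.$$
The {\em age} of $\omega$ is the least $s$ with $\omega\in B_s$, or infinity if there is none. Membership in $B_s$ depends only on the nodes within $s+\rho$ steps, and on the next $s+\rho$ levels of the schedule.

\begin{lem}\label{age}
There are constants $r$, $\rho$ and $c_1>0$ such that, for large $L$, every query of every schedule satisfies
$$\Pr(\text{age}=M+1)\le e^{-c_1M},\qquad\Pr(1\le\text{age}\le M)\le\varepsilon .$$
\end{lem}
\begin{proof}
\underline{Disagreements in the Poisson tree}. In the Poisson tree, distinct children have independent subtrees. By Lemma~\ref{block} and induction on $s$, we have $\Pr(\mathsf R^sb_0=1)=y_a^{(n)}$ for every $s$.

To compare $\mathsf R^{s+1}b_0$ with $\mathsf R^sb_0$ at a query, replace the values of $\mathsf R^{s-1}b_0$ at its children by those of $\mathsf R^sb_0$, one child at a time. At each replacement, the other children have independent values with marginals $y^{(n+1)}$. The expected number of pivotal children in a given state is the corresponding entry of $D\Phi$. So the vector of disagreement probabilities at level $n$ is at most $D\Phi$ times the previous vector at level $n+1$. By Lemma~\ref{block},
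\begin{equation}\label{dis}
\Pr(\mathsf Rb\ne b)\le W^2\lambda^r .
\end{equation}

\underline{Certificates}. A {\em certificate} at $\omega$ is a finite tree $T$ of queries rooted at $\omega$, in which every node is of one of two kinds. A {\em source} has $b=0$ and $\mathsf Rb=1$, and has no children in $T$. Any other node has $\mathsf Rb=0$ and a designated branch. Its children in $T$ are some of the children with $b=0$ on that branch. The remaining children with $b=0$ on that branch are called {\em cuts}.

Let $\nu=\lambda^{-1/2}$, let $\kappa>0$ be small, and let $\gamma=\kappa^2$. Define
$$Z(\omega)=\sum_T\nu^{|T|}\gamma^{\,\#\text{cuts of }T}.$$
We claim that in the Poisson tree, for large $r$,
\begin{equation}\label{Z}
\mathbb EZ(\omega)\le\kappa w_a^{(n)} .
\end{equation}

It suffices to prove this by induction for certificates of bounded depth. Write $y=y^{(n+1)}$ and $w=w^{(n+1)}$. At a root that is not a source, we need $U_c>\beta_a^{(n)}$, and no branch may have $b=1$ on all its children. The branches form a Poisson process, so designating one leaves the law of the others unchanged. On the designated branch, a nonempty set of children consists of nodes of $T$ or cuts, and the other children have $b=1$. Together with (\ref{dis}), this gives
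$$\mathbb EZ(\omega)\le\nu\Big[W^2\lambda^r+(1-\beta_a^{(n)})e^{-\Lambda_a(y)}\big(\Lambda_a(y+\kappa w+\gamma\mathbf1)-\Lambda_a(y)\big)\Big].$$
Choose $r$ so that $W^2\lambda^r\le\kappa^2$. By Lemma~\ref{block}, the right side is at most $\nu[\lambda\kappa w_a^{(n)}+\mathcal O(\kappa^2)]$, with an implied constant independent of $\kappa$ and $r$. This proves (\ref{Z}) for small $\kappa$. We set
$$\rho=C_0(4r+6)+r+1 .$$

\underline{Witness trees in $\hat G$}. A query of finite age $s\ge2$ has $\mathsf Rb=0$, and it has a branch whose children all lie in $B_{s-1}$ or have state $\star$. Designate the first such branch. Its children with $b=0$ have ages between $1$ and $s-1$, and at least one has age exactly $s-1$. Following these children recursively gives the finite {\em witness tree} of the query. Its leaves have age one, so each is cyclic or a source.

The {\em footprint} of a rooted tree of queries is the computation tree obtained by opening every check node at depth at most $r$ below one of its nodes. Whether a tree is a certificate is determined by its footprint and the uniform variables on it.

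For $\omega$ of finite positive age, let $\mu(\omega)$ be the largest size of a rooted subtree $T$ of its witness tree that contains no cyclic query and has an embedded footprint. Such a $T$ is a certificate. If $\omega$ is not cyclic, then $\mu(\omega)\ge1$. Restricting $T$ to the subtrees of the children gives
\begin{equation}\label{subadd}
\mu(\omega)\le1+\sum_{\text{children }\omega'\text{ in the witness tree}}\mu(\omega').
\end{equation}

We show that a largest $T$ has few cuts. Suppose $|T|=\mu(\omega)=p$, where $1\le p\le JM$. Assume the event of Lemma~\ref{sparse}(b) for $n=p$. Starting from the footprint of $T$, add variable nodes from the $\rho$-trees of the cuts, each with its check nodes, as long as the tree stays embedded. Let $\mathcal F$ be the final tree. Its variable nodes form a cluster of size at most $Cp$.

The $\rho$-tree of a cut cannot be contained in $\mathcal F$. Otherwise the cut would not be cyclic, and it could be added to $T$. So below each cut there is a variable node whose parent is in $\mathcal F$ but which could not be added. In $\hat G$, this node is erased and is adjacent to two check nodes of $\mathcal F$. It is not a variable node of $\mathcal F$, since its parent would then have two tree neighbors that are the same node of $\hat G$. Distinct cuts have disjoint subtrees, and a node of $\hat G$ arises in this way from at most $J$ parents. Hence $T$ has at most $J\sigma p$ cuts.

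Choose $\sigma$ so that $\gamma^{-J\sigma}\le\nu^{1/4}$. Apply Lemma~\ref{sparse}(a) to each possible footprint and use (\ref{Z}). For large $L$ and $1\le p\le JM$, we obtain
\begin{equation}\label{mu}
\Pr(\mu(\omega)=p)\le\kappa e^{-p}+e^{\mathcal O(p\log L/L)}\kappa W\nu^{-p}\gamma^{-J\sigma p}\le\kappa e^{-p}+\kappa W\nu^{-p/2}.
\end{equation}

\underline{Large witnesses}. Suppose that $\omega$ has age between $1$ and $M+1$, and that its witness tree contains a node with $\mu\ge M/2$. By (\ref{subadd}), such a node of least age has $\mu\le JM$. It lies within $M$ steps of $\omega$. Counting locations, columns, states and levels, there are $e^{\mathcal O(L\log L)}$ candidates for it. Since $M=L^2$, (\ref{mu}) bounds the probability of this situation by $e^{-c_1M}$, for some constant $c_1>0$.

This situation occurs whenever $\omega$ has age $M+1$. Indeed, the witness tree then contains a path with ages $M+1,M,\ldots,2$, none of whose nodes is cyclic. At least $M/2$ consecutive nodes of the path are joined by steps of a single pattern. Suppose that the footprints of two of these nodes contain the same check node of $\hat G$. Their own check nodes are then at most $2r+2$ steps apart, so their bounded heights differ by at most $C_0(4r+6)$. They are therefore at most $C_0(4r+6)$ steps apart along the path. Both footprints thus lie in the $\rho$-tree of the earlier node, which is embedded. So the footprint of the whole segment is embedded, and its first node has $\mu\ge M/2$. This proves the first claim.

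For the second claim, a query with age between $1$ and $M$ is cyclic, or has $1\le\mu<M/2$, or is in the situation just considered. By Lemma~\ref{sparse}(c) and (\ref{mu}), the total probability is at most $o(1)+\kappa\sum_{p\ge1}(e^{-p}+W\nu^{-p/2})$. This is below $\varepsilon$ if $\kappa$ was chosen small enough.
\end{proof}

\section{Growth of the Decoded Region}\label{s6}

\subsection{Walks in the Stopping Set}

A {\em position} is a tuple $(c,v,a,K,\Pi)$ with the following properties. The node $v$ is in $S$, and $K$ is a chamber. The pattern $\Pi$ is $\Pi_K$, possibly with one more frozen column. The query $(c,v,a,0)$ is outside $B_M$ for the schedule $(\Pi,\Pi)$. The location and heights of a position are those of $c$ in state $a$.

In this subsection, distances are in the maximum norm. Call $z\in\mathbb Z^E$ an {\em obstacle} if, for some schedule, a query of level at most $m$, located within distance $m$ of $z$, has age $M+1$. There are $e^{\mathcal O(L\log L)}$ choices for the schedule and the query. By Lemma~\ref{age}, a point is an obstacle with probability $p_0\le e^{-c_1M/2}$. This event depends only on the variables within distance $2m$.

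\begin{lem}\label{move}
Consider a position with pattern $\Pi$ whose location is not an obstacle. For any chamber $K'$ and any allowed pattern $\Pi'$ of $K'$, some $m$ steps of $\Pi$ lead to a position with chamber $K'$ and pattern $\Pi'$. We call this a {\em move}.
\end{lem}
\begin{proof}
Use the schedule $(\Pi,\Pi')$. Since $m>M+\rho$, the set $B_M$ at level $0$ is the same as for $(\Pi,\Pi)$. At level $m$, it is the same as the set for $(\Pi',\Pi')$ at level $0$.

Suppose that we have reached a query $(c,v,a,n)\notin B_M$ with $v\in S$ and $n<m$. Its age is not $M+1$, so $\mathsf R1_{B_M}=0$ there. Since $S$ is a stopping set, $c$ has another neighbor $v'\in S$, and $v'$ is a branch. Some child on this branch is a query outside $B_M$. We step to that child and repeat.
\end{proof}

Define scales by $D_0=100m$ and $D_{n+1}=L^3(n+1)^2D_n$. Let $O_0$ be the set of obstacles. Let $O_{n+1}$ be the set of points of $O_n$ that have another point of $O_n$ at a distance in $(D_n/4,\,D_{n+1}/100]$. The points of $O_n\setminus O_{n+1}$ have {\em rank} $n$. They form {\em islands} of diameter at most $D_n/4$, and distinct islands of rank $n$ are more than $D_{n+1}/100$ apart.

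Membership in $O_n$ depends on the variables within distance $D_n/10$. Hence $p_n=\Pr(0\in O_n)$ satisfies $p_{n+1}\le D_{n+1}^{d}\,p_n^2$. Since $d\sum_n2^{-n}\ln D_n=\mathcal O(L\log L)$, there is a constant $c_2>0$ with
\begin{equation}\label{pn}
(5D_n)^d\,p_n\le\exp(-c_22^nM)\qquad\text{for all }n\ge0 .
\end{equation}
In particular, almost surely every obstacle has a rank. A location is {\em safe} if, for every $n$, it is farther than $D_n$ from all obstacles of rank $n$. By (\ref{pn}), a given location is unsafe with probability at most $2e^{-c_2M}$.

Call a random function $R:\mathbb Z^E\to[0,\infty)$ {\em tame} if it is a translation-equivariant function of the underlying independent variables and, for every $A$, the following two statements hold as $s\to\infty$:
\begin{itemize}
\item $\Pr(R(0)>s)=\mathcal O(s^{-A})$;
\item except with probability $\mathcal O(s^{-A})$, $R(0)$ equals a function of the variables within distance $s$ of the origin.
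\end{itemize}
Here the implied constants may depend on $A$ and $L$. The maximum of finitely many tame functions is tame.

\begin{lem}\label{dodge}
For large $L$, there is a tame function $R_*$, depending only on the erasures and the $U_c$, with the following property. From any safe position at $z$, and for any chamber $K'$, one can reach a safe position with chamber $K'$ within distance $R_*(z)$. The walk consists of one move in the original chamber followed by at least one move in $K'$.
\end{lem}
\begin{proof}
At each move, we choose the chamber $K'$, and it remains to choose the frozen column. A move covers a distance of at most $m$. Each move after the first raises the bounded height of $\Pi_{K'}$ by at least $m$. So there is $\Gamma=\mathcal O(L)$ such that two positions of the walk at distance at most $X$, with $X\ge m$, are at most $\Gamma X/m$ moves apart.

When the walk first comes within distance $D_n$ of an obstacle $o$ in an island of rank $n$, we start an {\em episode} of rank $n$, lasting $\lceil3\Gamma D_n/m\rceil$ moves. After the episode, the walk never returns to within $D_n$ of that island. At the start of the episode, some coordinate of the walk differs from that of $o$ by more than $D_n-m$. The column of this coordinate is the column of the episode. Whenever we choose a pattern, we freeze the column of the active episode of lowest rank, if any.

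Episodes of rank $n$ start at least $D_{n+1}/(200m)$ moves apart, so they do not overlap. Among any $T$ consecutive times, the number covered by episodes of rank at most $n$ is therefore at most
\begin{equation}\label{covered}
\sum_{j\le n}\frac{4\Gamma D_j}m\Big(2+\frac{200mT}{D_{j+1}}\Big)=\mathcal O\Big(\frac{LD_n}m+\frac T{L^2}\Big).
\end{equation}

Consider an episode of rank $n$. Its column is frozen in all its moves, except for the first and for those whose pattern was chosen during an episode of lower rank. Apply (\ref{covered}) with $n-1$ and $T=\mathcal O(LD_n/m)$. The chosen coordinate changes in total by at most $m+\mathcal O(D_n/L)\le D_n/4$. So the walk stays farther than $D_n/4$ from $o$, and it avoids the island. By induction on time, the walk is never at an obstacle, and Lemma~\ref{move} always applies.

Let $n=n(z)$ be the least nonnegative integer such that no obstacle of any rank $j>n$ lies within $2D_j$ of $z$. During the first $T=\lceil L^2D_n/m\rceil$ moves, the walk stays within $D_{n+1}$ of $z$, so no episode of rank above $n$ starts. By (\ref{covered}), fewer than half of these times are covered by episodes. The position at any uncovered time is safe. We can thus take $R_*(z)=D_{n(z)+1}$.

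Finally, ignoring the ranks $j\ge j_0$ in the definition of $n(z)$ gives a function of the variables within distance $D_{j_0}$. By (\ref{pn}), it differs from $n(z)$ with probability at most $2\exp(-c_22^{j_0}M)$. For fixed $L$, we have $\ln D_j=\mathcal O(j\log j)$. Hence $R_*$ is tame.
\end{proof}

\subsection{Steering Toward a Revealed Region}

\begin{lem}\label{grow}
For large $L$, almost surely there is no safe position.
\end{lem}
\begin{proof}
In this proof $L$ is fixed, constants may depend on it, and distances are Euclidean. Represent the event that a node is revealed as a union of independent events of positive probability, one for each cone $F$ of the fan that is not a chamber. We call these events the {\em marks} of $F$. The zero cone $F=\emptyset$ is included.

We prove the following statement by downward induction on $|F|$.

\medskip
$(\mathcal P_F)$ {\em There is a tame function $R_F$, depending only on the erasures, the $U_c$, and the marks of cones containing $F$, with the following property. Given a safe position at $z$ whose chamber contains $F$, there is another such position within distance $R_F(z)$, at which no $h_u$ with $u\in F$ is smaller and $\sum_{u\in F}h_u$ is larger by at least one.}

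\medskip
For $F=\emptyset$ the sum cannot increase, so $(\mathcal P_\emptyset)$ proves the lemma. For a chamber, $(\mathcal P_F)$ follows from Lemmas~\ref{fan} and~\ref{dodge}. Now let $F$ be any other cone. Let $\bar R$ be the maximum of $\sqrt d\,R_*$ and of all $R_{F'}$ with $F'\supsetneq F$.

\underline{Choice of a target}. Put $\chi=1/(8d+16)$, and let $H$ be a large constant. Call $z^*$ {\em good} if all variable nodes within distance $H+1$ of $z^*$ carry the mark of $F$, and
$$\bar R(z)\le\max(H,|z-z^*|/2)^\chi\qquad\text{for all }z .$$
The second condition has probability at least $1/2$ for large $H$, by tameness. It is independent of the first. So a point is good with positive probability.

Fix a unit vector $\xi_0$ orthogonal to $F$. Given $z_0$, let $z^*$ be the first good point among $z_0+\lfloor n\xi_0\rfloor$, $n\ge1$, with rounding in each coordinate. Put $R_F(z_0)=3|z^*-z_0|$.

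This function is tame. Indeed, except with probability $\mathcal O(s^{-A})$ for every $A$, goodness of a point agrees with an event determined within distance $\sqrt s$ of it. To see this, restrict $z$ to distance $\sqrt s/2$, and replace $\bar R$ by its local approximations. Among the first $s$ candidates, a number of order $\sqrt s$ are at mutual distances above $3\sqrt s$, and their approximating events are independent. So one of the first $s$ candidates is good except with probability $\mathcal O(s^{-A})$. The same approximations give the second requirement of tameness.

\underline{One phase}. Start from the given position at $z_0$. We proceed in phases, none of which decreases any $h_u$ with $u\in F$. We stop as soon as $\sum_{u\in F}h_u$ has risen by at least one.

Suppose that a phase starts at $z$. Put $\xi=z^*-z$ and $X=|\xi|$. The variable node of the position is in $S$, so it is not revealed, and hence $X>H$. Since we have not stopped, $\langle u,\xi\rangle=\mathcal O(1)$ for $u\in F$.

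There is a chamber $K\supset F$ in whose basis
$$\xi=\sum_{u\in K}a_uu,\qquad a_u\ge0\ \text{ for }u\notin F .$$
Indeed, take a chamber that contains $\sum_{u\in F}u+s\xi$ for arbitrarily small $s>0$. All $a_u$ are $\mathcal O(X)$. Moreover, $X^2=\sum_{u\notin F}a_u\langle u,\xi\rangle+\mathcal O(X)$, so some $a_u$ with $u\notin F$ is at least a positive constant times $X$.

There are at most $d$ coefficients. So, for some $p\in\{1,\ldots,d+1\}$, none of them lies in $(X^{1-2(p+1)\chi},X^{1-2p\chi}]$. Let
$$F'=F\cup\{u\in K:a_u>X^{1-2p\chi}\}.$$
This is a cone of the fan that strictly contains $F$.

In the phase, we first change to the chamber $K$ by Lemma~\ref{dodge}. This decreases no $h_u$ with $u\in F$, since the old and new chambers both contain $F$. We then apply $(\mathcal P_{F'})$ exactly $n=\lceil\sqrt X\rceil$ times. Since $z^*$ is good, each of these operations covers a distance of at most $X^\chi$ as long as we are within $2X$ of $z^*$. So the total displacement $\delta$ satisfies $|\delta|\le(n+1)X^\chi\le X$.

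Suppose that we do not stop after this phase. Then $\langle u,\delta\rangle=\mathcal O(1)$ for $u\in F$. The $n$ applications of $(\mathcal P_{F'})$ decrease no $h_u$ with $u\in F'\setminus F$, and they raise the sum of these heights by at least $n-1$. The change of chamber alters each height by $\mathcal O(X^\chi)$. The coefficients outside $F'$ are at most $X^{1-2(p+1)\chi}$. Therefore,
$$\langle\xi,\delta\rangle\ge(n-1)X^{1-2p\chi}-\mathcal O(X^{1+\chi})-\mathcal O(nX^{1-2p\chi-\chi}).$$
Since $2p\chi<1/4$, the right side is at least $\frac12X^{5/4}$ for large $H$. On the other hand, $|\delta|^2=\mathcal O(X^{1+2\chi})$. Hence $|\xi-\delta|^2\le X^2-1$.

The squared distance to $z^*$ thus falls by at least one in every phase after which we continue. So we stop after finitely many phases, within distance $3|z^*-z_0|$ of $z_0$. This proves $(\mathcal P_F)$.
\end{proof}

\subsection{Proofs of the Theorems}

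{\bf Proof of Theorem~\ref{lattice}.} Fix a chamber $K$ and the schedule $(\Pi_K,\Pi_K)$. Let $v=(j,0)$ be erased. For each adjacent check node $c$, in a row $i$ with $y_i^*<1$, consider the query $(c,v,(i,y_i^*),0)$.

If $v\in S$, then by Lemma~\ref{grow}, each of these queries is at an unsafe location or has age at most $M$. Even conditionally on the erasure of $v$, an unsafe location has probability $o(1)$, by (\ref{pn}). An age between $1$ and $M$ has probability at most $\varepsilon$, by Lemma~\ref{age}. In the Poisson tree, these queries have age zero independently, with probabilities $y_i^*$. By Lemma~\ref{sparse}(c), uniformly in $j$,
$$\Pr(v\in S\mid v\text{ is erased})\le\prod_{i\in I_j}y_i^*+J\varepsilon+o(1).$$
Average over $j$, use (\ref{target}), and let $\varepsilon\to0$. \hfill$\blacksquare$

\medskip
{\bf Proof of Theorem~\ref{main}.} Let $\bar P_L(\alpha)$ be $1/\alpha$ times the expected number of variable nodes at location $0$ that iterative decoding never recovers in $\hat G$, at erasure probability $\alpha/L$. Apply Theorem~\ref{lattice} with $\alpha/(1-\eta)$ in place of $\alpha$, and let $\eta\to0$. Since $V'_+$ is right-continuous, we get, for every $\alpha>0$,
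\begin{equation}\label{upper}
\limsup_{L\to\infty}\bar P_L(\alpha)\le V'_+(\alpha).
\end{equation}
For fixed $L$, the corresponding quantity after $t$ iterations decreases to $\bar P_L(\alpha)$ as $t\to\infty$. It depends only on balls of radius $2t$. By Lemma~\ref{cover}, it equals $P^t(\alpha)$ when $\ell>4t$. This proves the upper bound in (\ref{mainineq}).

For the lower bound, we use the area theorem, as in the Maxwell construction~\cite{MMU}. The derivative, with respect to the erasure probability, of the expected dimension of the space of codewords supported on erased bits is $LN\,P^{\rm ML}$. The code has dimension at least $(L-J)N$. Hence, for every lift,
\begin{equation}\label{area}
\int_0^L\big(1-P^{\rm ML}(s)\big)\,ds\le J .
\end{equation}
Also, $P^{\rm ML}$ is nondecreasing and at most one. Since $f(y)=1$ only for $y=\mathbf1$, and $V(0)=0$, we have, as $A\to\infty$,
\begin{equation}\label{area2}
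\int_0^A\big(1-V'_+(s)\big)\,ds=\min_y\Big\{A(1-f(y))+\sum_ig(y_i)\Big\}\longrightarrow J .
\end{equation}

Suppose that the lower bound fails. Then, for infinitely many $L$, there are lifts with arbitrarily large $\ell$ for which $P^{\rm ML}(\alpha)<V'(\alpha)-\varepsilon$. Choose one for each such $L$, with $\ell$ growing fast enough. By (\ref{upper}), we can arrange that $\limsup P^{\rm ML}(s)\le V'_+(s)$ along this sequence for every rational $s>0$. By monotonicity, this then holds for every $s>0$.

The function $V'_+$ is continuous at $\alpha$. So, by monotonicity again, $P^{\rm ML}\le V'_+-\varepsilon/2$ on some fixed interval $[\alpha-h,\alpha]$ with $h>0$. By Fatou's lemma, for every $A>\alpha$,
$$\liminf\int_0^A\big(1-P^{\rm ML}(s)\big)\,ds\ge\int_0^A\big(1-V'_+(s)\big)\,ds+\frac{h\varepsilon}2 .$$
For large $A$, this contradicts (\ref{area}) and (\ref{area2}). The claim on random lifts follows from Lemma~\ref{cover}. \hfill$\blacksquare$

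\section{Numerical Results}\label{s7}

Table~\ref{tab} lists the thresholds of Corollary~\ref{full} as fractions of the capacity limit $\alpha=J$. They are values of (\ref{star}) and (\ref{de}), not simulation results. The same numbers are the orientability and peelability thresholds of random $J$-uniform hypergraphs, tabulated in~\cite{Walzer}. A larger column weight lowers the normalized threshold of unstructured lifts, and raises that of cyclic lifts.

\begin{table}[ht]
\caption{Limiting iterative decoding thresholds for lifts of the fully-connected $J\times L$ base graph}\label{tab}
\centering
\begin{tabular}{|l||c|c|c|c|c|}\hline
$J$&3&4&5&6&7\\ \hline\hline
Unstructured lifts, $\alpha_J^{\rm DE}/J$&0.8185&0.7723&0.7018&0.6371&0.5818\\ \hline
Cyclic lifts, $\alpha_J^*/J$&0.9179&0.9768&0.9924&0.9974&0.9991\\ \hline
\end{tabular}
\end{table}

\section{Conclusion}\label{s8}

We determined the asymptotic bit erasure performance of random cyclic lifts of high-rate base graphs on the BEC, with the lifting degree tending to infinity before the number of columns. In this limit, iterative decoding matches ML decoding for all but countably many values of the channel parameter. The abundance of inevitable cycles found in~\cite{DB} thus has a consequence for the threshold itself: for fully-connected base graphs with $J\ge3$, it is strictly higher than density evolution predicts.

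Two questions remain open. First, each level of the induction in Lemma~\ref{grow} searches for a region that is exponentially rare on the previous scale, so our proof gives no useful bound on $N$. We do not claim a gain at practical lengths, and the true lifting degree at which the gain appears is unknown. Second, our schedules use the fact that a single column has little influence on a check node. We have not proved a corresponding result for base graphs of fixed rate and large girth, or for channels other than the BEC.

\section*{Appendix I}

{\bf Proof of Lemma~\ref{sparse}.} We first show that a set of $n$ check nodes of $\hat G$ contains at most $J^2n\log_2n$ pairs with a common neighbor. This is the usual edge-isoperimetric argument for grids. Two check nodes have at most one common neighbor, and none if they are in the same row. So it suffices to prove the bound $n\log_2n$ for a set within two rows $i$ and $i'$.

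Suppose that some pair is joined through column $j$. Split the set by a threshold on the coordinate $(i',j)$ that separates this pair, into parts of sizes $n_1$ and $n_2$. Every pair that crosses the split is joined through column $j$, and these pairs form a matching. The bound follows by induction from
$$\min(n_1,n_2)+n_1\log_2n_1+n_2\log_2n_2\le n\log_2n .$$

(a) Let $\Sigma$ be the sum of the degrees in $\hat G$ of the opened check nodes. The probability in the Poisson tree is $(\alpha/L)^{p-1}e^{-\alpha\Sigma/L}$. In $\hat G$, the $p-1$ variable nodes other than $v$ must be erased, and the other neighbors of the opened check nodes, apart from $v$, must not be erased. There are at most $Jp$ opened check nodes. By the bound above, the number of these other neighbors is at least $\Sigma-Jp-\mathcal O(p\log L)$. The probability is thus at most $(\alpha/L)^{p-1}\exp(-\alpha\Sigma/L+\mathcal O(p\log L/L))$.

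(b) A variable node shares a check node with at most $JL$ others. So at most $(eJL)^{p-1}$ connected sets of $p$ variable nodes contain $v$. The expected number of clusters of size at most $n$ is therefore at most $C_1^n$, for a constant $C_1$.

Given that such a set is erased, the number of further erased neighbors of its check nodes is dominated by a binomial variable with mean $J\alpha n$. It exceeds $C_2n$ with probability at most $(eJ\alpha/C_2)^{C_2n}$. Take $C_2$ large, use a union bound over clusters, and repeat this $\rho+1$ times with the enlarged size bounds. This gives the first assertion, for some $C$, except with probability $\kappa e^{-n}/2$.

For a cluster of size at most $Cn$, only $\mathcal O(n\log L)$ variable nodes are adjacent to two of its check nodes. The probability that at least $s=\lceil\sigma n\rceil$ of those outside the cluster are erased is at most $(C_3\log L/L)^s$, for a constant $C_3$. For large $L$, we have $C_1^{Cn}(C_3\log L/L)^s\le\kappa e^{-n}/2$ for all $n$ in the stated range. This proves the second assertion.

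(c) Apply (b) with $n=1$ and $\sigma=1$. On its event, grow an embedded subtree one variable node at a time. Its size stays at most $C$. A variable node that could not be added would be an erased node outside the cluster that is adjacent to two of its check nodes, and there is none. So, with probability at least $1-\kappa$, the whole tree is embedded and has at most $C$ variable nodes. By (a), each such tree is at most $1+o(1)$ times as likely as in the Poisson tree. The total variation distance is thus at most $\kappa+o(1)$, and $\kappa$ is arbitrary. \hfill$\blacksquare$

\end{document}
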